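# A Cluster-Based Necessary and Sufficient Consensus Criterion for Multi-Agent Systems with Heterogeneous Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ identical linear agents whose time-varying input delays have individual bounds, the consensus criterion of Lee et al. (2026) is only sufficient and consists of $2^m$ linear matrix inequalities (LMIs). This study gives an LMI criterion that is necessary and sufficient for all agent matrices, directed graphs and delay intervals. It enumerates delays only inside clusters of agents and over a finite time window. Suppose that the graph is planar with bounded degree or geometric with bounded density, and that the agent matrix is semistable or the network has a leader. Then, for every fixed $\varepsilon>0$, $O(m)$ LMIs of constant size and a fixed number of conditions of dimension $O(m)$ certify every network whose consensus survives individual model errors of relative size $\varepsilon$. On general directed follower graphs of bounded degree, this task is NP-hard for some fixed $\varepsilon$. The constants are very large, so the results concern exactness and growth in $m$ rather than speed on small networks.

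## 1. Introduction

Vehicle platoons, robot teams and sensor networks are multi-agent systems (MASs) that must reach consensus from delayed information. Each agent has its own link and processor, so the delays differ between agents and change with time. Such heterogeneous delays are treated in Sun and Wang (2009), Savino et al. (2016) and Jiang et al. (2022). The closest work is Lee et al. (2026), which assigns an individual delay interval to each agent. Its main theorem uses a quadratic Lyapunov–Krasovskii functional (LKF) and an integral inequality of adjustable order. The resulting condition is sufficient, and it must be checked at all $2^m$ vertices of the delay box.

Other criteria for time-varying delays use Bessel–Legendre inequalities (Seuret and Gouaisbaut, 2018), integral quadratic constraints (Kao and Rantzer, 2007) or partial integral equations (Talitckii et al., 2026). These are also sufficient conditions, as is the scalable network test of Andersen et al. (2014). Converse results are known for abstract functionals (Haidar et al., 2015), for LMIs with a constant delay (Bajodek et al., 2022) and for discrete-time switched systems (Ahmadi et al., 2014). However, a switched model of $m$ independent delays has exponentially many modes.

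This study therefore asks whether exactness is compatible with a moderate dependence on $m$. Three results are proved.

1. An LMI criterion is necessary and sufficient for consensus in the whole setting of Lee et al. (2026) (Theorem 1).
2. For semistable agents or networks with a leader, on bounded-degree planar graphs and bounded-density geometric graphs, the required order is bounded in terms of the tolerance to model errors, independently of $m$. For a fixed tolerance, the number of LMIs is linear in $m$ (Theorem 2). This holds even when the convergence rate tends to zero as the network grows.
3. If only the degree of the follower graph is bounded, the same certification task is NP-hard (Theorem 3).

Several tools come from earlier work. Lemma 2 adapts the lossless S-procedure of Megretski and Treil (1993) and Shamma (1994). The cutoff arguments follow the localization of lower norms of band operators (Lindner and Seidel, 2014; Chandler-Wilde et al., 2023; Hege et al., 2024). The partitions are those of Hochbaum and Maass (1985) and Klein et al. (1993). NP-hardness of robust stability for general systems with several constant delays is due to Toker and Özbay (1996).

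*Notations:* $\otimes$ is the Kronecker product, $[X,Y]=XY-YX$, and $\mathrm i^2=-1$. A matrix $A$ is semistable if $e^{At}$ converges as $t\to\infty$. For weights $p_k>0$, let $P=\operatorname{diag}\{p_k\}\otimes I_n$ and $|x|_p^2=x^TPx$, with induced matrix norm $\|\cdot\|_p$. Let $\|x\|_t^2=\int_{-\infty}^t|x(s)|_p^2ds$. Squared norms of pairs are added. Unless weights are specified, $p_k=1$. The constant $C$ may change from line to line.

## 2. Problem Statement

### 2.1 Graph theory

Let $a_{kl}=1$ if agent $k$ listens to agent $l\ne k$, and $a_{kl}=0$ otherwise. The Laplacian is $L=\operatorname{diag}\{\sum_la_{kl}\}-[a_{kl}]$. Degree and planarity refer to the underlying undirected graph.

A *cluster family* is a list of $q$ partitions of the agents. The sum $\sum_S$ runs over all clusters of all these partitions. If $E_S$ projects onto the states of the agents in $S$, then $q^{-1}\sum_SE_S=I$.

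**Definition 1.** A class of graphs of degree at most $\nu\ge1$ is *divisible* if, for every $\beta>0$, there is $b$ with the following property. Each graph has a cluster family with $q\le b$ and all $|S|\le b$, in which every edge is cut by at most $\beta q$ partitions.

This is a form of hyperfiniteness. Two standard classes are divisible.

- *Geometric graphs of bounded density.* The agents lie in $\mathbb R^d$, links have length at most one, and each unit cube contains boundedly many agents. Take the grid of cubes of side $q$ and its shifts by $(i,\dots,i)$, $0\le i<q$. Each edge is cut at most $d$ times.
- *Planar graphs of bounded degree.* Cut each component into bands of $\ell$ breadth-first levels, and repeat this a fixed number $r$ of times. For any offsets, the resulting clusters have diameter $O(\ell)$ in the original graph (Klein et al., 1993). Each edge is cut for at most a fraction $r/\ell$ of the $\ell^r$ choices of offsets.

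### 2.2 System description

Consider the agents

$$\dot x_k(t)=Ax_k(t)+Bu_k(t-\tau_k(t)),\qquad u_k=-K\sum_la_{kl}(x_k-x_l),\tag{1}$$

where $x_k\in\mathbb R^n$ and $k=1,\dots,m$. The delay $\tau$ is *admissible* if each $\tau_k$ is measurable with values in $[\tau_k^l,\tau_k^u]\subset[0,h]$.

With $G=[1_{m-1}\ \ -I_{m-1}]$, the error $z=(G\otimes I_n)x$ obeys a closed delay equation. The MAS *achieves consensus* if this equation is uniformly asymptotically stable for every admissible delay. This is the property that an LKF establishes.

Let $(D_\tau v)_k(t)=v_k(t-\tau_k(t))$. The network is written as $\mathcal T_\tau x=0$ with $z=\mathbf Gx$, where

$$\mathcal T_\tau x=\dot x-\mathbf Ax+D_\tau\mathbf Hx,\qquad\mathcal Ox=(\dot x,\mathbf Hx).\tag{2}$$

Any applicable model from the following list may be used.

- **(a)** If $A$ is semistable, take $\mathbf A=I_m\otimes A$, $\mathbf H=L\otimes BK$ and $\mathbf G=G\otimes I_n$.
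- **(b)** If agent 1 is a leader, meaning that it listens to nobody, take $z$ as the state. Then $\mathbf A=I_{m-1}\otimes A$, $\mathbf H=L_g\otimes BK$ and $\mathbf G=I$, where $L_g$ is $L$ without its first row and column. In this model, "agents" and "graph" refer to the followers only.
- **(c)** For an arbitrary network, take $\mathbf H$ and $\mathbf G$ as in (a), and $\mathbf A=I_m\otimes A-\alpha1_me_1^T\otimes I_n$ with $\alpha=\|A\|+1$. The added term leaves the error equation unchanged because $G1_m=0$.

**Definition 2.** A *signal* is a locally $H^1$ function that vanishes for $t\le0$. The MAS is *$\varepsilon$-tolerant* if it achieves consensus and $\mathcal Ox\in L^2$ for every signal $x$ and admissible $\tau$ such that $f=\mathcal T_\tau x$ satisfies

$$\sup_{t>0}\int_0^t\big(|f_k|^2-\varepsilon^2|(\mathcal Ox)_k|^2\big)ds<\infty\quad\text{for every }k.\tag{3}$$

Since $(\mathbf Hx)_k=\pm Bu_k$, condition (3) gives each agent an individual model error $f_k$ of gain $\varepsilon$ relative to its own velocity and control action.

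Two further properties are used:

$$\|\mathcal Ox\|_t\le\gamma\|\mathcal T_\tau x\|_t\quad\text{for all signals }x,\text{ admissible }\tau\text{ and }t>0,\tag{4}$$

$$\ker\mathbf A\cap\ker\mathbf H\subset\ker\mathbf G.\tag{5}$$

**Lemma 1.**

(i) Consensus implies (5), and (4) with unit weights and some $\gamma$. Moreover, if $\mathcal T_\tau x$ has compact support, then $\dot x$ and $x-x_\infty$ decay exponentially for some $x_\infty\in\ker\mathbf A\cap\ker\mathbf H$.

(ii) If (5) holds and (4) holds for some weights, then the MAS is $\varepsilon$-tolerant for every $\varepsilon<1/\gamma$.

**Proof.** (i) Every vector in $\ker\mathbf A\cap\ker\mathbf H$ is an equilibrium, which gives (5).

For some integer $i$, all solution operators of the error equation over intervals of length $i$ have norm at most $1/2$. Otherwise, concatenating a counterexample for each $i$ would give one admissible delay without uniform asymptotic stability. Thus the decay is exponential, uniformly in $\tau$. With $f=\mathcal T_\tau x$, variation of constants gives

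$$\max_{[t-h,t]}|z|\le C\int_0^te^{-\mu(t-s)}|f(s)|ds$$

for some $\mu>0$. Since $\mathbf Hx$ is a linear function of $z$, the maps from $f$ to $z$, $\mathbf Hx$, $D_\tau\mathbf Hx$ and $\dot z$ have uniformly bounded gains. This settles model (b).

In the other models, $\dot x_1=A'x_1+f_1-(D_\tau\mathbf Hx)_1$, where $A'=A$ or $A'=A-\alpha I$ is semistable. Hence $s(sI-A')^{-1}$ is stable and $e^{A't}$ converges exponentially to a projection onto $\ker A'$. The remaining claims follow.

(ii) The Cauchy–Schwarz inequality gives

$$\|D_\tau v-v\|_t\le h\|\dot v\|_t.\tag{6}$$

By (2), (4) and (6), $\|\mathbf Ax\|_t\le C\|f\|_t$. Then (5) yields $\|z\|_t+\|\dot z\|_t\le C\|f\|_t$.

Take a free solution with initial history of norm one, and multiply it by a ramp rising from 0 to 1 on $[0,1]$. The resulting $f$ is uniformly bounded and supported in $[0,1+h]$. Therefore $\int_1^\infty(|z|^2+|\dot z|^2)ds\le C$, uniformly in $\tau$, which gives uniform stability. Among the first $i$ consecutive intervals of length $h+1$ after time 1, there is one on which $\max|z|\le C/\sqrt i$. Restarting at its end proves uniform asymptotic stability.

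Finally, summing (3) with the weights and using (4) gives $(\gamma^{-2}-\varepsilon^2)\|\mathcal Ox\|_t^2\le C$. ∎

In particular, every MAS that achieves consensus is $\varepsilon$-tolerant for some $\varepsilon>0$.

**Lemma 2.** If the MAS is $\varepsilon$-tolerant, then (4) holds with $\gamma=1/\varepsilon$ for some positive weights.

**Proof.** Consider pairs $(x,\tau)$ in which the signal $x$ has compact support and $\int|\mathcal Ox|^2=1$. Let $\mathcal K$ be the set of their vectors $v$, where

$$v_k=\int\big(|(\mathcal T_\tau x)_k|^2-\varepsilon^2|(\mathcal Ox)_k|^2\big)ds.$$

The set $\mathcal K$ is convex, because two signals can be scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$ and placed, with their delays, more than $h$ apart.

Let $c_0=\inf_{v\in\mathcal K}\max_kv_k$. If $c_0\le0$, concatenate pairs with $\max_kv_k\le2^{-i}$, $i=1,2,\dots$. The integrals in (3) are then at most $2+\varepsilon^2$, while $\mathcal Ox\notin L^2$. Hence $c_0>0$.

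Separating $\mathcal K$ from $\{v:\max_kv_k<c_0\}$ gives a probability vector $\pi$ with $\pi^Tv\ge c_0$ on $\mathcal K$. Since $\sum_kv_k\ge-\varepsilon^2$, the positive weights $p_k=\pi_k+c_0/\varepsilon^2$ satisfy $p^Tv\ge0$. Thus $\varepsilon\|\mathcal Ox\|_\infty\le\|\mathcal T_\tau x\|_\infty$ for compactly supported signals, where the subscript means $t=\infty$.

Given any signal and any $t$, continue $x$ after $t$ with $\mathcal T_\tau x=0$. Multiply it by a ramp $\psi$ falling from 1 to 0 on $[\ell,2\ell]$. By Lemma 1(i), the additional residual is $\dot\psi x_\infty$ plus exponentially decaying terms. Its norm tends to zero as $\ell\to\infty$, which proves (4). ∎

## 3. Main Result

For an integer order $N\ge\max\{4,h+1\}$, set

$$T=20N^8,\quad\delta=T^{-2},\quad J=T/\delta,\quad\eta=\frac1{6NT},\quad\bar d=\lfloor h/\delta\rfloor.$$

Let $\mathcal I_k=\{\lfloor\tau_k^l/\delta\rfloor,\dots,\lfloor\tau_k^u/\delta\rfloor\}$. A *pattern* $\theta$ assigns to each agent $k$ and step $j\in\mathbb Z$ a probability vector $\theta_{kj}$ on $\mathcal I_k$ whose entries are multiples of $\delta$.

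A sequence $y$ is identified with the function equal to $y(j)$ on $[j\delta,(j+1)\delta)$, and its norms are taken at times $t\in\delta\mathbb N$. For sequences with $y(j)=0$ for $j\le0$, define

$$\nabla y(j)=\frac{y(j+1)-y(j)}\delta,\qquad(D_\theta y)_k(j)=\sum_i\theta_{kj}(i)y_k(j-i),$$

$$\mathcal S_\theta y=\nabla y-\mathbf Ay+D_\theta\mathbf Hy,\qquad\mathcal Oy=(\nabla y,\mathbf Hy).$$

The sequence $\mathcal S_\theta y$ can be prescribed freely for $j\ge0$, and it determines $\mathcal Oy$ causally. With the tail sums $F_{kj}(i)=\sum_{i'\ge i}\theta_{kj}(i')\in[0,1]$,

$$(D_\theta y)_k(j)=y_k(j)-\delta\sum_{i=1}^{\bar d}F_{kj}(i)\nabla y_k(j-i).\tag{7}$$

In particular, $\|D_\theta y-y\|_t\le h\|\nabla y\|_t$.

Let $\mathcal S_0$ correspond to the constant pattern concentrated on $\min\mathcal I_k$. With $g=\mathcal S_0y$ and the augmented state $\zeta(j)=\operatorname{col}\{y(j),\dots,y(j-\bar d)\}$, define the matrices $\Pi_1,\Pi_2$ by

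$$\zeta(j+1)=\Pi_1\operatorname{col}\{\zeta(j),g(j)\},\qquad\mathcal Oy(j)=\Pi_2\operatorname{col}\{\zeta(j),g(j)\}.$$

For sequences supported on a cluster $S$, let $\Phi_S$ and $\Psi_{S\theta}$ be the matrices mapping $(y_k(j))_{k\in S,\,1\le j\le J}$ to $(\nabla y(j))_{0\le j<J}$ and $(\mathcal S_\theta y(j))_{0\le j<J}$, respectively.

The next lemma connects continuous and discrete time with constants independent of $m$.

**Lemma 3.** Suppose that $\|\mathbf A\|_p\le N$ and $\|\mathbf H\|_p\le N$. Consider the property

$$\|\mathcal Oy\|_t\le\Gamma\|\mathcal S_\theta y\|_t\quad\text{for all }y,\ \theta,\ t.\tag{8}$$

(i) If (4) holds with $\gamma\le N/2$, then (8) holds with $\Gamma=N$.

(ii) If (8) holds with $\Gamma=4N^4$, then (4) holds with $\gamma=7N^6$.

**Proof.** By causality it suffices to consider $t\in\delta\mathbb N$, and this subscript is omitted. Put $\rho=N^2\sqrt\delta=1/(20N^6)$.

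Given $x$ and $\tau$, let $y(j)=x(j\delta)$ and $d_k(s)=\lfloor\tau_k(s)/\delta\rfloor$. On step $j$, define

$$w_k(s)=(\mathbf Hy)_k(j-d_k(s)),\qquad f'=\dot x-\mathbf Ay+w.$$

One has $\|x-y\|\le\delta\|\dot x\|$. The times $s-\tau_k(s)$ and $(j-d_k(s))\delta$ lie in $[s-N,s]$ and differ by less than $\delta$. Cauchy–Schwarz therefore gives $\|D_\tau\mathbf Hx-w\|\le N\sqrt{N\delta}\|\dot x\|$. Hence

$$\|f'-\mathcal T_\tau x\|\le\tfrac34\rho\|\dot x\|.\tag{9}$$

Let $\mathcal M$ be the orthogonal projection that averages over each step. Then $\mathcal M\dot x=\nabla y$ and $\mathcal Mf'=\mathcal S_{\tilde\theta}y$, where $\tilde\theta_{kj}(i)$ is the fraction of step $j$ on which $d_k=i$.

(i) Given $y$ and $\theta$, choose functions $d_k$ with $\tilde\theta=\theta$. They arise from the admissible delays $\tau_k=\max\{\delta d_k,\tau_k^l\}$. Define the signal $x$ by $\dot x=\mathcal S_\theta y+\mathbf Ay-w$. Its samples equal $y$, and $f'=\mathcal S_\theta y$. By (4) and (9),

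$$\|\mathcal Oy\|\le(1+N\delta)\|\mathcal Ox\|\le\frac{(1+N\delta)N/2}{1-N\rho/2}\|\mathcal S_\theta y\|\le N\|\mathcal S_\theta y\|.$$

(ii) Round the tail sums of $\tilde\theta$ down to multiples of $\delta$. This gives a pattern $\theta$, and (7) shows that

$$\|\mathcal S_\theta y-\mathcal S_{\tilde\theta}y\|\le hN\delta\|\dot x\|\le\tfrac14\rho\|\dot x\|.$$

Thus $\|f'\|$ and $\|\mathcal S_\theta y\|$ are at most $\phi=\|\mathcal T_\tau x\|+\rho\|\dot x\|$, and $\|\mathcal Oy\|\le4N^4\phi$. Moreover,

$$\dot x=\nabla y+(I-\mathcal M)\big(f'-(w-\mathbf Hy)\big),\qquad\|w-\mathbf Hy\|\le hN\|\nabla y\|.$$

It follows that $\|\dot x\|\le(4N^6+1)\phi$ and $\|\mathbf Hx\|\le\|\mathbf Hy\|+N\delta\|\dot x\|\le(4N^4+1)\phi$. Consequently,

$$\|\mathcal Ox\|\le5N^6\phi\le5N^6\|\mathcal T_\tau x\|+\tfrac14\|\mathcal Ox\|.\qquad∎$$

**Theorem 1.** The MAS (1) achieves consensus if and only if (5) holds and, for some order $N$ and some cluster family, there exist scalars $p_k>0$ and a matrix $X\ge0$ such that

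$$\mathbf M^TP\mathbf M\le N^2P,\qquad\frac1q\sum_S[\mathbf M,E_S]^TP[\mathbf M,E_S]\le\eta^2P\qquad(\mathbf M=\mathbf A,\mathbf H),\tag{10}$$

$$\Pi_1^TX\Pi_1+\Pi_2^T(I_2\otimes P)\Pi_2\le\operatorname{diag}\{X,N^2P\},\tag{11}$$

$$\Phi_S^T(I_J\otimes P)\Phi_S\le N^2\Psi_{S\theta}^T(I_J\otimes P)\Psi_{S\theta}\quad\text{for all }S,\theta.\tag{12}$$

If these conditions hold at order $N$, the MAS is $\varepsilon$-tolerant for every $\varepsilon<1/(7N^6)$.

Only the steps $0\le j<J$ of a pattern enter (12), so there are finitely many LMIs.

**Proof.** Steps 1–4 prove sufficiency, and Step 5 proves necessity.

**Step 1: From clusters to the network.** Since $E_S$ commutes with $\nabla$ and $D_\theta$,

$$\mathcal S_\theta E_Sy=E_S\mathcal S_\theta y-[\mathbf A,E_S]y+D_\theta[\mathbf H,E_S]y.$$

Apply (12) to each $E_Sy$ and sum the squares with the factor $1/q$. Minkowski's inequality, (7) and (10) give

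$$\|\nabla y\|_T\le N\big(\|\mathcal S_\theta y\|_T+2\eta\|y\|_T+\eta h\|\nabla y\|_T\big).$$

Here $\|y\|_T\le T\|\nabla y\|_T$ and $N\eta(2T+h)\le1/2$. Therefore

$$\|\nabla y\|_t\le2N\|\mathcal S_\theta y\|_t\tag{13}$$

for $t=T$. Setting $\mathcal S_\theta y$ to zero after $t$ extends (13) to all $t\le T$.

**Step 2: The constant-delay network.** Summing (11) along a trajectory gives

$$\|\mathcal Oy\|_t\le N\|\mathcal S_0y\|_t\quad\text{for all }t.\tag{14}$$

Thus $W=\nabla\mathbf H\mathcal S_0^{-1}$ is causal and time-invariant, with gain at most $N^2$.

At frequency $\omega$, the symbol of $\nabla$ is $\sigma=(e^{\mathrm i\omega\delta}-1)/\delta$. The symbol of $\mathcal S_0$ is $S_0=\sigma I-\mathbf A+Z\mathbf H$, where $Z=\operatorname{diag}\{e^{-\mathrm i\omega\delta\min\mathcal I_k}\}\otimes I_n$. The inverse $R=S_0^{-1}$ exists except at isolated frequencies, and (14) gives $\|\sigma R\|_p\le N$ and $\|\mathbf HR\|_p\le N$. Differentiation in $\omega$ yields

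$$W'=\sigma'\mathbf HR-(\mathbf HR)S_0'(\sigma R),\qquad\|W'\|_p\le N+N^2(1+hN)\le N^4.\tag{15}$$

The exceptional frequencies are removable because the symbol of $W$ is rational and bounded.

**Step 3: Loop form on a finite window.** Put $g=\mathcal S_0y$. By (7), $\mathcal S_\theta y=(I+\Omega)g$, where $\Omega=\Delta W$ and

$$(\Delta v)_k(j)=\delta\sum_{i=1}^{\bar d}c_{kj}(i)v_k(j-i),\qquad|c_{kj}(i)|\le1.$$

The gain of $\Delta$ is at most $h$. Hence $\|g\|_t\le\|\mathcal S_\theta y\|_t+hN\|\nabla y\|_t$, and (13) gives

$$\|g\|_t\le2N^3\|(I+\Omega)g\|_t,\qquad t\le T.\tag{16}$$

The set of patterns is shift-invariant. Thus (16) holds for every $t$ whenever $g$ is supported on $J$ consecutive steps.

**Step 4: From the window to infinite time.** Let $\chi(j)$ be proportional to $\sin(\pi j/J)$ for $0\le j\le J$ and zero elsewhere, with $\sum_j\chi(j)^2=1$. Then $\sum_j(\chi(j+1)-\chi(j))^2\le\pi^2/J^2$. Since $|\varphi|\le\frac\pi2|e^{\mathrm i\varphi}-1|$ on $[-\pi,\pi]$, its Fourier transform satisfies

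$$\frac1{2\pi}\int_{-\pi}^\pi\varphi^2|\hat\chi(\varphi)|^2d\varphi\le\frac{25}{J^2}.$$

Let $U_\varphi$ be multiplication by $e^{\mathrm i\varphi j}$. By (15), $[W,U_\varphi]$ has gain at most $N^4|\varphi|/\delta$. From its definition, $[\Delta,U_\varphi]$ has gain at most $h^2|\varphi|/\delta$. Thus $[\Omega,U_\varphi]$ has gain at most

$$(hN^4+h^2N^2)|\varphi|/\delta\le N^5|\varphi|/\delta.$$

Let $\chi_\ell$ be multiplication by $\chi(j-\ell)$. Parseval's identity in $\ell$ and causality give

$$\sum_\ell\|[\Omega,\chi_\ell]g\|_t^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat\chi|^2\|[\Omega,U_\varphi]g\|_t^2d\varphi\le\Big(\frac{5N^5}T\Big)^2\|g\|_t^2.$$

Apply (16) to each $\chi_\ell g$ and use $\sum_\ell\chi_\ell^2=I$. For every $t$,

$$\|g\|_t\le2N^3\|(I+\Omega)g\|_t+\frac{10N^8}T\|g\|_t.$$

The last coefficient is $1/2$, so $\|g\|_t\le4N^3\|\mathcal S_\theta y\|_t$. Together with (14), this is (8) with $\Gamma=4N^4$. Lemmas 3(ii) and 1(ii) now give consensus and the stated tolerance.

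**Step 5: Necessity.** First, (8) with $\Gamma=N$ implies (11) and (12) for the same weights. Indeed, (12) is a restriction of (8). For (11), consider

$$V_i(\zeta(0))=\sup_g\sum_{j=0}^{i-1}\big(|\mathcal Oy(j)|_p^2-N^2|g(j)|_p^2\big).$$

These functions are nonnegative and nondecreasing in $i$. Every augmented state is reachable from zero, so (8) bounds $V_i(\zeta)$ independently of $i$. Hence the $V_i$ are quadratic forms converging to some $\zeta^TX\zeta$ with $X\ge0$. Passing to the limit in their dynamic programming inequality gives (11).

Now suppose that consensus holds. Lemma 1(i) gives (5), and (4) with unit weights. Take one cluster containing all agents, so that the commutators vanish. For $N\ge\max\{2\gamma,\|\mathbf A\|,\|\mathbf H\|\}$, (10) holds and Lemma 3(i) gives (8) with $\Gamma=N$. ∎

**Remark 1.** The window $T$ need not be long enough for the agents to approach agreement. The resolvent $R$ can be arbitrarily large near zero frequency, but (15) contains only the bounded products $\sigma R$ and $\mathbf HR$. This is why slow consensus modes do not force a high order.

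The single cluster of Step 5 involves exponentially many patterns. The next theorem replaces it with clusters of constant size.

**Theorem 2.** Fix $A,B,K,h$, a divisible class of graphs, and $\varepsilon\in(0,1]$. Use model (a) or (b). There are an order $N=O(1/\varepsilon)$ and a constant $C_\varepsilon$, both independent of $m$, such that each graph in the class has a cluster family with the following properties for all delay intervals in $[0,h]$.

(i) Condition (12) consists of at most $C_\varepsilon m$ LMIs. Each has dimension at most $C_\varepsilon$ and involves at most $C_\varepsilon$ of the scalars $p_k$. Conditions (5), (10) and (11) have dimension at most $C_\varepsilon m$.

(ii) If (5) and (10)–(12) hold, the MAS achieves consensus.

(iii) If the MAS is $\varepsilon$-tolerant, then (5) holds and (10)–(12) are feasible.

**Proof.** Set

$$c_1=1+\|A\|+(2\nu+1)\|BK\|,\quad s_0=4(2\nu+1)c_1,\quad N=\lceil h+4\nu s_0/\varepsilon\rceil.$$

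Take the cluster family of Definition 1 with $\beta=\eta^2/N^2$.

**Step 1: Size.** There are at most $bm$ clusters. For each cluster $S$, (12) has dimension at most $bnJ$. It involves only the weights and patterns of $S$ and its neighbors, that is, of at most $b(\nu+1)$ agents over $J$ steps. Each $\theta_{kj}$ has at most $(1+1/\delta)^{\bar d+1}$ values. This proves (i). Statement (ii) follows from Theorem 1.

**Step 2: Weights of neighbors.** Suppose that the MAS is $\varepsilon$-tolerant. Then (5) holds, and Lemma 2 provides weights for which (4) holds with $\gamma=1/\varepsilon$. Apply (4) to the constant delays $\tau_k^l$ and evaluate the transfer function at $s_0$. This gives $\|\mathbf HR_0\|_p\le1/\varepsilon$, where

$$R_0=\big(s_0I-\mathbf A+(\operatorname{diag}\{e^{-s_0\tau_k^l}\}\otimes I_n)\mathbf H\big)^{-1}.$$

In the unweighted norm, $\|\mathbf H\|\le(2\nu+1)\|BK\|$, and a Neumann series gives $\|s_0R_0-I\|\le2c_1/s_0$. Thus $\|s_0\mathbf HR_0-\mathbf H\|\le\|BK\|/2$. If $a_{kl}=1$, block $(k,l)$ of $s_0\mathbf HR_0$ therefore has norm at least $\|BK\|/2$. Hence

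$$\sqrt{p_k/p_l}\,\|BK\|\le\frac{2s_0}\varepsilon\le\frac N{2\nu}.\tag{17}$$

**Step 3: Feasibility.** Each block row and column of $\mathbf H$ has at most $\nu$ nonzero off-diagonal blocks. By (17), $\|\mathbf H\|_p\le c_1+N/2\le N$. Also, $\|\mathbf A\|_p=\|A\|\le N$ and $[\mathbf A,E_S]=0$.

Block $(k,l)$ of $[\mathbf H,E_S]$ is $(1_S(l)-1_S(k))\mathbf H_{kl}$. On every edge, $q^{-1}\sum_S(1_S(l)-1_S(k))^2\le2\beta$. Cauchy–Schwarz and (17) give

$$\frac1q\sum_S|[\mathbf H,E_S]\xi|_p^2\le2\beta\nu\Big(\frac N{2\nu}\Big)^2\sum_{k,l}a_{kl}p_l|\xi_l|^2\le\eta^2|\xi|_p^2.$$

This proves (10). Since $1/\varepsilon\le N/2$, Lemma 3(i) and Step 5 of Theorem 1 give (11) and (12). ∎

**Remark 2.** Infeasibility in Theorem 2 proves that consensus either fails or is not tolerant to model errors of size $\varepsilon$. No assumption is made on the convergence rate or on the unweighted gain of the network. The constant $C_\varepsilon$ is very large and has not been optimized. Leaderless networks with non-semistable $A$, such as double integrators, are covered by Theorem 1 but not by Theorem 2.

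A degree bound alone does not make the problem tractable.

**Theorem 3.** There exist $A,B,K\in\mathbb R^{2\times2}$, three delay intervals, a degree bound and $\varepsilon>0$ such that the following problem is NP-hard. Given a network of model (b) that respects the degree bound and assigns one of these intervals to each agent, distinguish between two cases:

- the MAS is $\varepsilon$-tolerant;
- the error grows exponentially for some admissible constant delays.

**Proof.** Two known results are used. First, for some $\kappa>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $(V_0,E_0)$ from *far* ones, in which every 3-coloring leaves at least $\kappa|E_0|$ edges monochromatic (Petrank, 1994; Feige et al., 2002). Second, bounded-degree expander multigraphs of every size, with second Laplacian eigenvalue at least a fixed $\lambda_0>0$, can be constructed in polynomial time (see Dinur, 2007).

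**Step 1: A gap inequality.** Put such an expander on $\mathcal U=V_0\cup E_0$. For $\xi\in\mathbb C^{\mathcal U}$ and $e=\{u,v\}\in E_0$, let $(Y\xi)_e=\xi_u+\xi_v+\xi_e$. Summing over expander edges, define

$$Q(\xi)=|Y\xi|^2+\sum_{v\sim v'}(|\xi_v|-|\xi_{v'}|)^2.$$

Normalize $|\xi|^2=|\mathcal U|$, and let $\hat\xi_v$ be a unimodular number nearest to $\xi_v$. If $\bar r\le1$ is the mean of the $|\xi_v|$, the spectral gap gives

$$|\xi-\hat\xi|^2=2|\mathcal U|(1-\bar r)\le2\sum_v(|\xi_v|-\bar r)^2\le2Q(\xi)/\lambda_0.$$

Hence $|Y\hat\xi|^2\le CQ(\xi)$.

Color $V_0$ by cutting the unit circle into three equal arcs with a random rotation. An edge $e$ whose ends have angular distance $\varphi$ is monochromatic with probability $(1-3\varphi/2\pi)_+$. For $\varphi\le2\pi/3$, concavity bounds this by $2\cos(\varphi/2)-1\le|(Y\hat\xi)_e|$. A far graph therefore satisfies $\kappa|E_0|\le|E_0|^{1/2}|Y\hat\xi|$, and so

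$$Q(\xi)\ge c|\xi|^2\tag{18}$$

with a constant $c\in(0,\lambda_0]$.

**Step 2: A matrix with free phases.** Let $\tilde L$ be the expander Laplacian with every off-diagonal term $-1$ multiplied by its own free unimodular number. Put $M_1=Y^TY+\tilde L$. Then $\operatorname{Re}\xi^*M_1\xi\ge Q(\xi)$ and $\|M_1\|\le c_2$ for a constant $c_2$. Fix an integer $\Lambda\ge c+c_2^2/c$, and let $M=\Lambda I-M_1$.

For a far graph, (18) gives $\|M\|^2\le\Lambda^2-2\Lambda c+c_2^2$. Thus $\|M\|\le\Lambda-c/2$ for all phases.

For a 3-colorable graph, assign cube roots of unity $\xi_v$ to the colors, and give each edge the root missing from its ends. Then $Y\xi=0$. With the phases $\xi_v\bar\xi_{v'}$, the matrix $M$ is Hermitian. It has the simple eigenvalue $\Lambda$, and its other eigenvalues are at most $\Lambda-c$.

**Step 3: The network.** Identify $\mathbb R^2$ with $\mathbb C$. Take $A=-a+\mathrm i\omega$, $B=1$ and $K=-1$. Here $a>d$ solves $a(a-d)=\lambda$, where $\lambda=\Lambda-c/4$. The integer $d$, and then $\omega\ge1$, will be large constants.

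Each row and column of $M$ contains boundedly many terms, each equal to $1$, $-1$ or a free phase. Create a *core* agent for each $v\in\mathcal U$. For each term in entry $(v,v')$, create a *relay* that listens only to core $v'$ and is heard only by core $v$. Its delay interval is $\{0\}$, $\{\pi/\omega\}$ or $[0,2\pi/\omega]$, respectively.

Raise the in-degree of each core to $d$ using separate *padding* agents that listen only to the leader. Cores and padding agents have no delay.

Multiply all error states by $e^{-\mathrm i\omega t}$. The padding states then obey decoupled equations with decay rate $a-1$. The core states $\xi$ and relay states $\varrho$ obey

$$\dot\xi=-\frac\lambda a\xi-\mathsf C\varrho+f_c,\qquad\dot\varrho=-a\varrho+\mathsf E(t)D_\tau(\varrho-\mathsf B\xi)+f_r.\tag{19}$$

Here $f_c$ includes the padding states, and $\mathsf E=\operatorname{diag}\{e^{-\mathrm i\omega\tau_k(t)}\}$. The zero-one matrices $\mathsf B,\mathsf C$ have norms bounded independently of the graph, $d$ and $\omega$. The product $\mathsf C\mathsf E(t)\mathsf B$ is $M$ with the phases selected by the delays.

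**Step 4: Far graphs.** First replace $D_\tau$ by the identity in (19), keeping $\mathsf E(t)$. Then $(a-1)\|\varrho\|_t\le\|\mathsf B\|\|\xi\|_t+\|f_r\|_t$. The filter $((s+a)(s+\lambda/a))^{-1}$ has gain $1/\lambda$, so

$$\lambda\|\xi\|_t\le\big(\Lambda-c/2+O(1/a)\big)\|\xi\|_t+C_d\|f\|_t.$$

For large $d$, the gains from $f$ to all rotated states and their derivatives are thus bounded independently of the graph and of $\omega$.

By (6), restoring $D_\tau$ adds a feedback from these derivatives with gain $O(1/\omega)$. For large $\omega$, the small-gain inequality gives (4) with a constant $\gamma$. Since $\mathbf A$ is invertible, (5) holds. Lemma 1(ii) gives a fixed tolerance $\varepsilon$.

**Step 5: Colorable graphs.** Choose constant delays that realize the phases in Step 2, and set the padding states to zero. Substitute a solution proportional to $e^{\mu t/a}$ into (19) and eliminate $\varrho$. This gives

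$$\big((\lambda+\mu)I-M+\mathcal E(\mu)\big)\xi=0.$$

On the disc $|\mu-c/4|\le c/8$, the matrix $\mathcal E$ is analytic and $\|\mathcal E\|=O(1/a)$, uniformly in the graph and in $\omega\ge1$.

The determinant of $(\lambda+\mu)I-M$ has one zero in this disc, and the inverse matrix has norm at most $8/c$ on its boundary. For large $d$, no zero crosses the boundary as $\mathcal E$ is scaled from zero to its full value. By the argument principle, a zero remains inside. It has positive real part and yields an exponentially growing error. ∎

## 4. Numerical Example

Both examples are settled analytically, and no LMI solver is used. The first shows that Theorem 2 applies to arbitrarily slow networks. The second shows that the improvement over Lee et al. (2026) is strict.

**Example 1.** Consider the robot model used in Lee et al. (2026),

$$\ddot r_k+\dot r_k=-(Lr)_k(t-\tau_k(t)).$$

Its matrix $A$ is semistable. Let the graph be connected, undirected and planar, with degree at most $\nu$, and let $2\nu h<1$. Then (5) holds.

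Without delay, the network splits into modes $\lambda\in[0,2\nu]$ with denominator $\pi_\lambda=s^2+s+\lambda$. On the imaginary axis,

$$|s/\pi_\lambda|\le1,\qquad|\lambda/\pi_\lambda|\le\max\{2,\sqrt{2\lambda}\}.$$

The second bound follows by treating $|s|^2\le\lambda/2$ and $|s|^2>\lambda/2$ separately. Since $s^2=\pi_\lambda-s-\lambda$, the gain from $f$ to $\mathcal Ox$ is bounded in terms of $\nu$ alone.

By (6), the delays add a force of norm at most $h\|L\dot r\|_t$. The gain from this force to $L\dot r$ is at most $2\nu$. Therefore (4) holds with $\gamma$ independent of $m$. One fixed order certifies all these networks with $O(m)$ LMIs, although on a path the delay-free convergence rate is $O(m^{-2})$.

**Example 2.** Take $A=0$ and $B=K=1$ on a directed path with a leader. Let all delays lie in $[0,h]$, where $1.43\le h<1.5$. The errors obey

$$\dot z_k=-(z_k-z_{k-1})(t-\tau_{k+1}(t)),\qquad z_0=0.$$

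By the $3/2$ theorem (Yorke, 1970; Malygina, 1992), $\dot z=-z(t-\tau(t))$ is uniformly asymptotically stable when $0\le\tau\le h<3/2$. Let $\gamma_0\ge1$ be its gain from Lemma 1. Then

$$\|(\dot z_k,z_k)\|_t\le\gamma_0\big(\|f_k\|_t+(1+h)\|(\dot z_{k-1},z_{k-1})\|_t\big).$$

The weights $p_k=(2\gamma_0(1+h))^{-2k}$ give (4) with $\gamma=4\gamma_0$. Since $\mathbf H$ is invertible, (5) holds. For fixed $h$, Theorem 2 therefore certifies paths of all lengths at one order.

The LKF of Lee et al. (2026) is a quadratic form $V$ in the history and does not depend on the current delay. The inequalities derived in their proof make $\dot V$ negative at every smooth history with $z(0)\ne0$ that satisfies the equation at time zero. Let $\vartheta=\arctan(3/4)$. Set all errors to zero except the last, and let the last be one of

$$\phi_1(s)=\sin(\tfrac54s-\vartheta),\qquad\phi_2(s)=\cos(\tfrac54s-\vartheta).$$

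These functions satisfy $\dot\phi_i(0)=-\phi_i(-\tau)$ for

$$\tau=\tfrac45\big(\tfrac\pi2-\vartheta\big)<0.75\quad\text{and}\quad\tau=\tfrac45\big(\arccos(-\tfrac34)-\vartheta\big)<1.43,$$

respectively. A time shift rotates the pair $(\phi_1,\phi_2)$, so the sum of the two values of $V$ is constant. The two derivatives cannot both be negative. Hence that criterion fails for every $m\ge2$ and every order of its integral inequality.

## 5. Conclusion

A necessary and sufficient LMI criterion was obtained for consensus under heterogeneous time-varying delays with individual bounds. For semistable agents or networks with a leader, on divisible graph classes, linearly many LMIs certify every network with a prescribed tolerance to individual model errors. On general follower graphs of bounded degree, the same task is NP-hard for some fixed tolerance. It remains open to reduce the constants to a practical size, and to obtain the size bound for leaderless networks whose agents are not semistable.
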